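# An Optimal Projection for Log-Concave Distributions and the Price of Affine Policies in Chance Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chance constrained dispatch models usually restrict real-time actions to be affine in the uncertainty. We determine the worst-case price of this restriction under log-concavity. The key result is a dimension-free projection property: every centered log-concave distribution admits one projection onto linear functions whose norm from $L_{p/(p-1)}$ to $L_p$ is $O(p)$ for all $p\ge2$. This order is optimal, whereas least squares can have order $p^2$. The proof uses the recent slicing and dimension-free Poincaré theorems. We then consider multistage linear problems with fixed recourse, $m$ inequalities, and independent log-concave stages. If any policy is feasible with probability $0.9$, then for every $\epsilon\le0.1$ an affine policy is feasible with probability $1-\epsilon$ once the uncertainty is shrunk by a factor $O(\log(m/\epsilon))$. A factor $O(\sqrt{\log 10m}\,\log(m/\epsilon))$ protects against all log-concave distributions with the same mean and covariance. Neither factor depends on the dimension or the horizon. Both have optimal order unless $\epsilon$ is exponentially small in a power of $m$.**

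***Index Terms*—Chance constraint, log-concave distribution, affine policy, distributionally robust optimization, projection**

## I. Introduction

Chance constrained optimal power flow (OPF) limits the probability that forecast errors cause a violation of physical limits. Li, Mathieu, and Jiang [1] proposed a distributionally robust (DR) version in which the errors are log-concave. They combined a one-dimensional projection, a second-order cone (SOC) sandwich, and an affine reserve policy. As in [2], [3], the affine policy is imposed for tractability, so their sandwich does not bound what an unrestricted operator could achieve. In robust optimization, affine policies can lose nearly the square root of the number of constraints [4]. Logarithmic guarantees are known under special structure, such as covering problems with budgeted uncertainty [5].

This paper shows that log-concavity makes the loss logarithmic for chance constraints, and finds its order. The natural way to obtain an affine policy is to project a general one onto linear functions, as in the theory of $K$-convexity [6]. For Gaussian distributions, least squares has norm of order $p$ from $L_{p/(p-1)}$ to $L_p$, the first-order case of hypercontractivity [7]. For exponential distributions its norm has order $p^2$. We construct a different projection that recovers the Gaussian order for every log-concave distribution.

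The construction pairs the uncertainty $\xi$ with a vector $\psi$ that satisfies $\mathbb E\xi\psi^\top=I$ and has light tails where $\xi$ has heavy ones. Moment measures [8] give vectors with the first property. Brazitikos [9] gives dimension-free Gaussian couplings and convex-order minorants with bounded Fisher information. The closest predecessor of our main lemma is the centered transport inequality of Cordero-Erausquelin [10], whose cost grows linearly at large distances. We need a quadratic cost, and obtain it by constraining the covariance along a path of distributions. To our knowledge, the tail relation between $\xi$ and $\psi$ is new.

We make four contributions. 1) For a symmetric log-concave distribution smoothed by a Gaussian of at least its own scale, we show that translation is, up to constants, the cheapest way to move the mean in relative entropy. 2) We deduce the optimal projection. 3) We bound the price of affine policies for fixed recourse and independent stages, both for a known distribution and in the DR setting. 4) We give matching examples.

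Section II states the model and the results we cite. Section III proves the projection property, and Section IV applies it to policies. Section V gives the examples, and Section VI concludes.

## II. Chance Constraints with Recourse

### A. Formulation

The uncertainty $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^n$ is revealed in $T$ vector blocks. A design $x$ is chosen first, and an action $y_t$ is taken after $\xi_t$ is seen. The constraints are

$$s_j(\xi,y):=b_j(x)-a_j(x)^\top\xi-c_j^\top y\ge0,\qquad j=1,\dots,m, \tag{1}$$

together with any number of linear equations of the same form. The coefficients of $y$ are constant (fixed recourse). For a fixed design, let $K$ be the resulting polyhedron in $(\xi,y)$.

A *policy* $\pi$ consists of Borel maps $y_t=\pi_t(\xi_1,\dots,\xi_t)$. It *serves* $u$ if $(u,\pi(u))\in K$. It is *affine* if $\pi(u)=y^0+Hu$ with $H$ block lower triangular. The case $T=1$ covers DC OPF with a separate participation factor for each generator and uncertainty source.

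### B. Ambiguity Set

Let $\mathcal D$ be the set of log-concave distributions that are isotropic, i.e., have mean zero and identity covariance. Let $\mathcal D^{\rm ind}\subseteq\mathcal D$ contain those with independent blocks. Other means and nonsingular covariances reduce to this case by a lower triangular affine change of variables.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm, $p'=p/(p-1)$, and $\|B\|_*$ for the sum of the singular values of $B$. Entropy, relative entropy, and quadratic Wasserstein distance are $h$, $D$, and $W_2$. The vector $G$ is standard Gaussian, and $c,C>0$ denote universal constants that may change between lines. For a centered vector $X$, let

$$\Lambda_X(\theta)=\log\mathbb Ee^{\theta^\top X},\qquad \Lambda_X^*(z)=\sup_\theta\{\theta^\top z-\Lambda_X(\theta)\}.$$

By convexity, $a\Lambda_X^*(z)\le\Lambda_X^*(az)$ for $a\ge1$. We set $\tilde\xi=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$.

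### C. Known Results

**(K1)** A log-concave $X$ with covariance at most $\sigma^2I$ satisfies $\operatorname{Var}f(X)\le C_P\sigma^2\,\mathbb E|\nabla f(X)|^2$ for smooth Lipschitz $f$, with $C_P$ universal. This is the 2026 solution of the Kannan–Lovász–Simonovits conjecture [11]; see [9, Sec. 2].

**(K2)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $L^k(\det\Sigma)^{-1/2}$, with $L\ge1$ universal. This is the slicing theorem [12].

**(K3)** Marginals and convolutions preserve log-concavity. A real isotropic log-concave $Z$ has density at most $1$, a log-concave survival function, $\mathbb P(Z\ge0)\ge1/e$, and $\mathbb P(|Z|>t)\le e^{1-t}$ [13]. By separation, a convex set of probability at least $2/3$ under an isotropic log-concave law therefore contains every $u$ with $|u|\le1/100$.

**(K4)** For Lipschitz $f$, $\mathbb Ee^{f(G)-\mathbb Ef(G)}\le\mathbb Ee^{|\nabla f(G)|^2}$ [14]. If $\gamma$ is the law of $G$, then $W_2^2(\nu,\gamma)\le2D(\nu\|\gamma)$ [15].

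**(K5)** Let $\rho=e^{-V}$ be a density with $V$ smooth, convex, and of bounded Hessian. Put $B_u(d)=V(u+d)-V(u)-\nabla V(u)^\top d$. If $u\mapsto u+d(u)$ is the $W_2$-optimal map from $\rho$ to $\nu$, then $\int B_u(d(u))\,d\rho\le D(\nu\|\rho)$ [10].

**(K6)** Suppose a smooth curve of densities with finite second moments satisfies $|\frac d{dt}\int g\,d\nu_t|^2\le e(t)\int|\nabla g|^2d\nu_t$ for all $g\in C_c^\infty$. Then $W_2^2(\nu_0,\nu_\tau)\le\tau\int_0^\tau e(t)\,dt$ [16, Sec. 8.3].

## III. Projection Property

We first compare an arbitrary change of mean with a translation. Step 3 of the proof uses the Bochner method as in [17], [18].

**Lemma 3.1:** Let $X$ be symmetric and log-concave with $\operatorname{Cov}X\preceq I$. Let $\rho=e^{-V}$ be the density of $X+G$, with $G$ independent of $X$. Define

$$\mathcal T(z)=D(\rho(\cdot-z)\|\rho)=\int[V(u+z)-V(u)]\,d\rho(u).$$

Then $\mathcal T(z/4)\le C\Lambda_\rho^*(z)$ for all $z$.

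*Proof:* The function $V$ is smooth, even, and convex. Also, $\nabla^2V(u)=I-\operatorname{Cov}(X\mid X+G=u)\preceq I$.

It suffices to treat bounded $X$ with $\operatorname{Cov}\rho\preceq3I$. Indeed, let $X_R$ be $X$ conditioned on $|X|\le R$. Then $\Lambda_{X_R}+\log\mathbb P(|X|\le R)$ increases to $\Lambda_X$. The suprema defining $\Lambda^*_{X_R+G}(z)$ can be restricted to $|\theta|\le2|z|$, so they converge to $\Lambda_\rho^*(z)$. Lower semicontinuity of $D$ then transfers the bound.

Fix $z$, and put $p=\Lambda^*_\rho(z)$ and $M=96\pi eL^2$.

*Step 1: a path with bounded covariance.* The function $\rho(u)\exp(\theta^\top u-u^\top Qu/2)$ is integrable exactly when $Q\succ-I$. These functions thus define a regular exponential family. By [19, Ch. 3], for each $\mu$ and $A\succ0$ it has a unique member with mean $\mu$ and covariance $A$, depending smoothly on $(\mu,A)$. Write it as

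$$\rho(u)\exp\left\{\theta^\top(u-\mu)-\tfrac12(u-\mu)^\top Q(u-\mu)-\kappa\right\}. \tag{2}$$

Its relative entropy $J(\mu,A)$ with respect to $\rho$ satisfies

$$J=-\tfrac12\operatorname{tr}(QA)-\kappa,\qquad dJ=\theta^\top d\mu-\tfrac12\operatorname{tr}(Q\,dA).$$

For fixed $\mu$, $J$ has a positive definite Hessian in $A$. It tends to infinity as $\det A\to0$, because $\rho$ is bounded.

Choose a smooth convex $\omega$ on $(-\infty,2M)$ that vanishes up to $M$ and tends to infinity at $2M$. Define

$$F(t)=\min_{0\prec A\prec2MI}\{J(tz,A)+\operatorname{tr}\omega(A)\}.$$

The minimizer $A_t$ is unique, and it is smooth in $t$ by the implicit function theorem. Let $\nu_t$ be the corresponding density (2), with parameters $\theta_t,Q_t$. Stationarity gives

$$Q_t=2\omega'(A_t)\succeq0,\qquad F'(t)=\theta_t^\top z. \tag{3}$$

Hence $\nu_t$ is log-concave. Moreover, $\nu_0=\rho$ and $F(0)=F'(0)=0$.

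*Step 2: $F(1)\le2p$.* Let $\nu$ be the linear exponential tilt of $\rho$ with mean $z$. It is log-concave, and $D(\nu\|\rho)=p$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\operatorname{Cov}\nu$ that exceed $M$, and let $E$ be the span of their eigenvectors. Denote the marginals on $E$ by $\nu_E$ and $\rho_E=e^{-V_E}$.

Convexity gives $V_E(u/2)\le(V_E(u)+V_E(0))/2$, so $\int e^{-V_E/2}\le2^ke^{V_E(0)/2}$. Gibbs' inequality yields

$$2h(\nu_E)\le\int V_E\,d\nu_E+2k\log2+V_E(0).$$

Here $\int V_E\,d\nu_E\le p+h(\nu_E)$ and $V_E(0)\le h(\rho_E)\le\frac k2\log(6\pi e)$. By (K2), $h(\nu_E)\ge\frac12\sum_i\log\lambda_i-k\log L$. Combining these bounds,

$$\tfrac12\sum_{i\le k}\log(\lambda_i/M)\le p. \tag{4}$$

Draw $u\sim\nu$ and observe its $k$ eigen-coordinates with independent Gaussian errors of variances $(1/M-1/\lambda_i)^{-1}$. Let $\hat\nu$ be the posterior distribution and $\hat\mu$ its mean. The mutual information is at most the left side of (4). Comparison with the best linear estimator bounds the expected posterior covariance. Therefore

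$$\mathbb E\hat\mu=z,\qquad\mathbb E\operatorname{Cov}\hat\nu\preceq MI,\qquad\mathbb ED(\hat\nu\|\rho)\le2p.$$

Fix $(\theta,Q)=(\theta_1,Q_1)$, and let $\kappa(\mu)$ be the constant that normalizes (2). It is concave in $\mu$ by (K3), since $Q\succeq0$. Gibbs' inequality gives $\kappa(\hat\mu)\ge-\frac12\operatorname{tr}(Q\operatorname{Cov}\hat\nu)-D(\hat\nu\|\rho)$. Averaging, we get $\kappa(z)\ge-\frac M2\operatorname{tr}Q-2p$. Thus

$$F(1)\le2p+\operatorname{tr}\left[\omega(A_1)-\omega'(A_1)(A_1-MI)\right]\le2p,$$

because $\omega$ is convex and $\omega(M)=0$.

*Step 3: the centered path is short.* In this step expectations are under $\nu_t$. Differentiating (2) gives

$$f:=\partial_t\log\nu_t=(\dot\theta+Qz)^\top(u-tz)-\tfrac12(u-tz)^\top\dot Q(u-tz)+\text{const}.$$

We have $\mathbb Ef=0$, $\mathbb E[f\cdot(u-tz)]=z$, and $\mathbb E[f\cdot(u-tz)(u-tz)^\top]=\dot A$. Convexity of $\operatorname{tr}\omega$ and (3) give $\operatorname{tr}(\dot Q\dot A)\ge0$. Hence

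$$\mathbb Ef^2=\dot\theta^\top z+z^\top Qz-\tfrac12\operatorname{tr}(\dot Q\dot A)\le F''(t)+z^\top Qz. \tag{5}$$

Let $\mathcal L=\Delta+\nabla\log\nu_t\cdot\nabla$. The space $\mathcal L(C_c^\infty)$ is dense among the centered functions in $L_2(\nu_t)$ [18]. Choose $\varphi_i\in C_c^\infty$ with $-\mathcal L\varphi_i\to f$, and put $v_i=\nabla\varphi_i$. Integration by parts shows $\mathbb Ev_i\to z$. Bochner's identity, followed by (K1) for each coordinate of $v_i$, gives

$$\begin{aligned}\mathbb E(\mathcal L\varphi_i)^2&=\mathbb E\operatorname{tr}[(\nabla^2\varphi_i)^2]+\mathbb E\,v_i^\top(\nabla^2V+Q)v_i\\&\ge\frac{\mathbb E|v_i-\mathbb Ev_i|^2}{2MC_P}+(\mathbb Ev_i)^\top Q\,\mathbb Ev_i.\end{aligned}$$

In the limit, the last term cancels the last term of (5). We obtain $\limsup_i\mathbb E|v_i-z|^2\le2MC_PF''(t)$. In particular, $F$ is convex.

Let $\bar\nu_t$ be $\nu_t$ translated to mean zero. For $g\in C_c^\infty$,

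$$\frac d{dt}\int g\,d\bar\nu_t=\lim_i\mathbb E\,(v_i-z)^\top\nabla g(u-tz).$$

Cauchy–Schwarz, (K6), and convexity of $F$ now give

$$W_2^2(\rho,\bar\nu_{1/2})\le MC_PF'(1/2)\le4MC_Pp,\qquad D(\nu_{1/2}\|\rho)\le F(1/2)\le p.$$

*Step 4: translation.* Write the optimal map from $\rho$ to $\nu_{1/2}$ as $u\mapsto u+z/2+w(u)$. Then $\int|w|^2d\rho\le4MC_Pp$. The function $B_u$ is convex and satisfies $B_u(d)\le|d|^2/2$. Since $\int\nabla V\,d\rho=0$, (K5) gives

$$\mathcal T(z/4)=\int B_u(z/4)\,d\rho\le\tfrac12\int[B_u(z/2+w)+B_u(-w)]\,d\rho\le\left(\tfrac12+MC_P\right)p.\qquad\blacksquare$$

**Definition 3.1:** A symmetric random vector $\psi$ is *$\beta$-dual* to an isotropic vector $\xi$ if

$$\Lambda_\psi(z)\le\min\{\Lambda^*_{\tilde\xi}(\beta z),\ \beta^2|z|^2\}\quad\text{for all }z.$$

The next lemma constructs a dual vector that can be strongly correlated with $\xi$.

**Lemma 3.2:** There is a universal $\beta$ such that every isotropic log-concave $\xi$ has a $\beta$-dual $\psi$ with the following property. If $Z$ has density at most $700$ with respect to the law of $\xi$, then for every matrix $B$ some coupling of $Z$ and $\psi$ satisfies

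$$\mathbb E\,Z^\top B\psi\ge2\|B\|_*. \tag{6}$$

*Proof:* Put $a=(700L\sqrt{2\pi e})^{-1}$ and $\delta=a/54$. Apply Lemma 3.1 to $X=\delta\tilde\xi/\sqrt2$, and define

$$\Psi(u)=\mathbb EV(X+u),\qquad\Theta=\nabla\Psi(G),\qquad\psi=4\Theta/a.$$

The function $\Psi$ is even and $0\preceq\nabla^2\Psi\preceq I$. In particular, $\psi$ is symmetric.

First we prove duality. Let $R(u)=\Psi(u+z)-\Psi(u)$. This function is Lipschitz, and $\mathbb ER(G)=\mathcal T(z)$. Convexity gives $-R(-u)\le z^\top\nabla\Psi(u)\le R(u)$. The standard inequality for convex functions with 1-Lipschitz gradient then gives

$$|\nabla R(u)|^2\le2[R(u)-z^\top\nabla\Psi(u)]\le2[R(u)+R(-u)].$$

By (K4) and two applications of Cauchy–Schwarz,

$$\mathbb Ee^{R(G)/8}\le e^{\mathcal T(z)/8}\,\mathbb Ee^{(R(G)+R(-G))/32}\le e^{\mathcal T(z)/8}\left(\mathbb Ee^{R(G)/8}\right)^{1/2}.$$

Thus $\Lambda_\Theta(z/8)\le\mathcal T(z)/4$. Lemma 3.1 gives

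$$\Lambda_\Theta(z/32)\le C\Lambda_\rho^*(z)\le C\min\{\Lambda^*_{\tilde\xi}(\sqrt2z/\delta),\ |z|^2/2\},$$

so $\psi$ is $\beta$-dual for a universal $\beta$.

Second, $\Theta$ is close to $G$. We have $\nabla V(X+G)=\mathbb E[G\mid X+G]$. Hence $G-\nabla V(X+G)=\mathbb E[X\mid X+G]-X$, whose covariance is at most $\delta^2I$. Conditioning on $G$ yields

$$\mathbb E(G-\Theta)(G-\Theta)^\top\preceq\delta^2I. \tag{7}$$

Third, take a singular value decomposition $B=\sum_i\sigma_ie_if_i^\top$ with $\sigma_i$ nonincreasing. Let $Z_i=e_i^\top Z$. We use the Knothe–Rosenblatt coupling: given $Z_1,\dots,Z_{i-1}$, let $G_i$ be the increasing transform of $Z_i$ that is standard normal. Then $G=\sum_iG_if_i$ is standard Gaussian.

Apply the transport inequality in (K4) to the conditional law of $Z_i/a$. After cancelling second moments, we get

$$\mathbb EZ_iG_i\ge a\left[1+h(Z_i\mid Z_1,\dots,Z_{i-1})-\log(a\sqrt{2\pi e})\right].$$

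By (K2), $h(Z_1,\dots,Z_k)\ge-k\log(700L)$. Therefore $\sum_{i\le k}\mathbb EZ_iG_i\ge ak$ for every $k$. Summation by parts gives $\mathbb EZ^\top BG\ge a\|B\|_*$. Finally, (7) and $\mathbb EZ_i^2\le700<27^2$ give

$$|\mathbb EZ^\top B(G-\Theta)|\le27\delta\|B\|_*=\tfrac a2\|B\|_*.$$

This proves (6). ■

The next step uses the relation between moments and $\Lambda^*$ from [20], which we rederive.

**Lemma 3.3:** Let $\psi$ be $\beta$-dual to $\xi$. Let $p\ge2$, let $S\in L_{p'}$ be jointly distributed with $\psi$, and put $\ell=\mathbb E[S\psi]$. Then

$$\|\ell^\top\xi\|_p\le4\beta p\|S\|_{p'},\qquad|\ell|\le3\beta\sqrt p\,\|S\|_{p'}.$$

*Proof:* The function $t\mapsto(p+\log t)^p$ is concave for $t\ge1$. By Jensen's inequality, every symmetric $Y$ satisfies

$$\|Y\|_p\le p+\log\mathbb Ee^{|Y|}\le2p+\log\mathbb Ee^Y. \tag{8}$$

Consider the centroid body $\mathcal Z_p=\{\mathbb E[g\xi]:\|g\|_{p'}\le1\}$. For $z\in\mathcal Z_p$ and any $\theta$,

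$$\theta^\top z\le\|\theta^\top\xi\|_p\le\|\theta^\top\tilde\xi\|_p\le2p+\Lambda_{\tilde\xi}(\theta).$$

Hence $\Lambda^*_{\tilde\xi}(z)\le2p$. Duality and (8) give $\|z^\top\psi\|_p\le4\beta p$. Since $\|\ell^\top\xi\|_p=\sup_{z\in\mathcal Z_p}\mathbb E[Sz^\top\psi]$, Hölder's inequality proves the first bound. For the second, (8) gives $\|z^\top\psi\|_p\le3p$ whenever $|z|=\sqrt p/\beta$. ■

**Theorem 3.1:** Every isotropic log-concave $\xi$ can be coupled with a $\beta$-dual $\psi$ so that $\mathbb E\xi\psi^\top=I$, where $\beta$ is universal. The operator $\Pi f=\mathbb E[f(\xi)\psi]^\top\xi$ is a projection onto the linear functions, and

$$\|\Pi f\|_p\le Cp\,\|f\|_{p'}\qquad\text{for all }p\ge2.$$

*Proof:* Take the law of $\psi$ from Lemma 3.2. The matrices $\mathbb E\xi\psi^\top$, over all couplings, form a convex set. If this set omitted $I$, some $B\ne0$ would satisfy $\mathbb E\xi^\top B\psi\le\operatorname{tr}B\le\|B\|_*$ for every coupling. This contradicts (6). The identity $\mathbb E\xi\psi^\top=I$ makes $\Pi$ a projection, and Lemma 3.3 bounds its norm. ■

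The order $p$ is optimal. Any projection fixes linear functions, and a Laplace variable has $\|\xi\|_p\ge cp\|\xi\|_{p'}$.

Lemma 3.1 also gives the packing bound conjectured in [21], apart from an additional Gaussian term.

**Corollary 3.1:** Let $\xi$ be isotropic log-concave, let $p\ge2$, and let $\|\cdot\|$ be any norm. A subset of $\mathcal Z_p$ whose pairwise distances exceed $C(\mathbb E\|\xi\|+\mathbb E\|G\|)$ has at most $e^{Cp}$ points.

*Proof:* Take $X=\tilde\xi/\sqrt2$ in Lemma 3.1. For $z\in\mathcal Z_p$, the point $z'=z/(4\sqrt2)$ satisfies $\mathcal T(z')\le Cp$. The ball of radius $2\mathbb E\|X+G\|$ about $z'$ has mass at least $1/2$ under $\rho(\cdot-z')$. By data processing, its $\rho$-mass is at least $e^{-2\mathcal T(z')}/4$. The balls belonging to different points are disjoint. ■

## IV. Main Results

A chance constrained policy may behave arbitrarily on the event where it fails. We first remove this event while preserving causality, and then project.

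### A. Reduction to a Feasible Scenario Tree

**Lemma 4.1:** Let $Z$ be isotropic log-concave, with dual $\psi$ from Lemma 3.2. Let $q$ be a Borel function with values in $[0,1]$ and $\bar q=\mathbb Eq(Z)\le1/9$. For every $\eta>0$, there is a finitely valued $U$ in $A=\{q\le1/3\}$, coupled with $\psi$, such that $\mathbb EU=0$, $\mathbb EU\psi^\top=I$, and

$$\mathbb EUU^\top\prec900I,\qquad\mathbb E\min\{q(U),1/9\}<\bar q+\eta. \tag{9}$$

*Proof:* We first find a density $w\le700$, relative to the law of $Z$ and supported on $A$, with $\mathbb E[wZ]=0$ and $\mathbb E[w\min\{q,1/9\}]\le\bar q$. Let $\alpha=\mathbb P(Z\notin A)\le3\bar q\le1/3$. If $\alpha=0$, take $w=1_A$. Otherwise put $k=1+1.05/(1-2.9\alpha)\le33$.

For a unit vector $\theta$, choose $v$ with $\mathbb P(\theta^\top Z>v)=1.05\alpha$. By (K3), $v>0$. Beyond $v$, the log-survival function decreases at rate at least $-\log(1.05e\alpha)/v\ge(1-2.9\alpha)/v$. Consequently,

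$$\mathbb E[\theta^\top Z;Z\notin A]\le\alpha v+\mathbb E(\theta^\top Z-v)_+\le k\alpha v.$$

The event $\{Z\in A,\ \theta^\top Z>v\}$ has probability at least $\alpha/20$. Thus the compact convex set

$$\{\mathbb E[rZ]:0\le r\le20k\,1_A,\ \mathbb Er=k\alpha\}$$

has support function at least $k\alpha v$ in direction $\theta$. It therefore contains $\mathbb E[Z;Z\notin A]$. For the corresponding $r$, set $w=(1_A+r)/(1+(k-1)\alpha)$. Then $w\le700$, $\mathbb E[wZ]=0$, and

$$\mathbb E[w\min\{q,1/9\}]\le\frac{\bar q-\alpha/3+k\alpha/9}{1+(k-1)\alpha}\le\bar q.$$

The last inequality follows from $(k-1)(1-3\alpha)\le2$ and $\bar q\ge\alpha/3$.

Now consider the pairs $(\mathbb EU,\mathbb EU\psi^\top)$ arising from finitely valued $U\in A$ that satisfy (9). They form a convex set. If it omits $(0,I)$, there is $(\theta,B)\ne0$ with

$$\theta^\top\mathbb EU+\mathbb EU^\top B\psi\le\operatorname{tr}B$$

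for all such $U$. Approximating $(U,q(U))$ by simple functions with values in the graph of $q$ over $A$ extends this inequality to every $A$-valued $U$ satisfying (9). Taking $U$ with density $w$ and using (6) forces $B=0$. Adding a small mass at a point of $A$ with $\theta^\top u>0$ then gives a contradiction. ■

**Lemma 4.2:** Suppose the law of $\xi$ is in $\mathcal D^{\rm ind}$ and a policy $\pi$ serves $\xi$ with probability at least $0.9$. Then there are a finitely valued $(U,Y)\in K$ and a vector $\psi$ that is $20\beta$-dual to $\xi$ such that

$$\mathbb EU=0,\qquad\mathbb EUU^\top\preceq900I,\qquad\mathbb EU\psi^\top=I,$$

and $H=\mathbb EY\psi^\top$ is block lower triangular.

*Proof:* Let $q_t(u_1,\dots,u_t)$ be the probability that $\pi$ fails to serve $(u_1,\dots,u_t,\xi_{t+1},\dots,\xi_T)$. Then $q_0\le1/10$, and $q_{t-1}$ is the average of $q_t$ over $\xi_t$.

We generate $(U_t,Y_t,\psi_t)$ in order. Call step $t$ *active* if $q_s(U_1,\dots,U_s)<1/9$ for all $s<t$. At an active step, draw $(U_t,\psi_t)$ from Lemma 4.1 with $Z=\xi_t$, $q=q_t(U_1,\dots,U_{t-1},\cdot)$, and $\eta=1/(180T)$. Set $Y_t=\pi_t(U_1,\dots,U_t)$. Only finitely many histories of $U$ occur.

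If every step is active, then $q_T\le1/3$. Since $q_T\in\{0,1\}$, we have $(U,Y)\in K$.

Otherwise, let $t<T$ be the last active step. The future uncertainties that admit some feasible future actions form a convex set. This set has probability at least $1-q_t\ge2/3$, so it contains zero by (K3). Set all later $U_s$ to zero, choose feasible later actions, and draw the later $\psi_s$ independently from their laws. Again $(U,Y)\in K$.

The quantity $\min\{q_t,1/9\}$, frozen once it reaches $1/9$, gains at most $\eta$ per step in expectation. Hence step $t$ is active with probability $r_t\ge1-9(1/10+T\eta)=1/20$.

Each $\psi_t$ is centered and independent of the earlier steps. The $U_t$ are martingale differences, and $\mathbb EU_t\psi_t^\top=r_tI$. Thus $\psi=(\psi_t/r_t)_{t\le T}$ satisfies the moment identities, and $\mathbb EY_t\psi_s^\top=0$ for $s>t$. It is $20\beta$-dual because $\Lambda$ and $\Lambda^*$ add over independent blocks. ■

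### B. Sandwich Approximation over All Policies

**Theorem 4.1:** Suppose the law of $\xi$ is in $\mathcal D^{\rm ind}$ and some policy serves $\xi$ with probability at least $0.9$. Then there is an affine policy for the same design that satisfies the equations identically and whose slacks $s_j^0+\ell_j^\top u$ obey

$$\|\ell_j^\top\xi\|_p\le Cp\,s_j^0\quad(p\ge\log10m),\qquad|\ell_j|\le C\sqrt{\log10m}\;s_j^0. \tag{10}$$

For every $\epsilon\in(0,0.1]$, this policy has the following guarantees.

1. It serves $\xi/\lambda$ with probability at least $1-\epsilon$, where $\lambda=C\log(m/\epsilon)$.
2. For every $\zeta$ with law in $\mathcal D$, it serves $\zeta/\lambda$ with probability at least $1-\epsilon$, where $\lambda=C\sqrt{\log10m}\,\log(m/\epsilon)$.

*Proof:* Take $U,Y,\psi,H$ from Lemma 4.2, and let $S_j=s_j(U,Y)\ge0$. We claim that for each $j$ there is $(0,y^{(j)})\in K$ with

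$$s_j(0,y^{(j)})\ge\|S_j\|_2/3001. \tag{11}$$

If $S_j=0$, take $y^{(j)}=\mathbb EY$. Otherwise let $r=\|S_j\|_2/\mathbb ES_j\ge1$. The point $(u,y)=\mathbb E[S_j\cdot(U,Y)]/\mathbb ES_j$ lies in $K$. It satisfies $|u|\le30r$ and $s_j(u,y)=r\|S_j\|_2$. By (K3), $K$ also contains a point with first component $-u/(3000r)$. Combine the two points, giving weight $1/(1+3000r)$ to $(u,y)$. The first component vanishes, and (11) follows.

Define

$$y^0=\frac12\mathbb EY+\frac1{2m}\sum_jy^{(j)},$$

and use the affine policy $y^0+Hu$. The point $(0,y^0)$ lies in $K$. Multiplying any equation satisfied by $(U,Y)$ by $\psi^\top$ and taking expectations shows that the policy satisfies that equation identically. In the same way, $\ell_j=\mathbb E[S_j\psi]$.

With $s_j^0=s_j(0,y^0)$, we have $\|S_j\|_1\le2s_j^0$ and $\|S_j\|_2\le6002\,m\,s_j^0$. For $p\ge\log10m$, interpolation gives

$$\|S_j\|_{p'}\le\|S_j\|_1^{1-2/p}\|S_j\|_2^{2/p}\le6002e^2s_j^0.$$

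Lemma 3.3 now proves (10).

For guarantee 1, take $p=\log(m/\epsilon)$. Markov's inequality gives $\mathbb P(|\ell_j^\top\xi|>e\|\ell_j^\top\xi\|_p)\le\epsilon/m$, and we sum over $j$. For guarantee 2, use instead the bound $\mathbb P(|\ell_j^\top\zeta|>(1+p)|\ell_j|)\le\epsilon/m$ from (K3). ■

When the data are affine in $x$, Theorem 4.1 yields convex sandwich approximations. With $p=\log(m/\epsilon)$, impose the equations identically and require

$$r\,\big\|(a_j(x)+H^\top c_j)^\top\xi\big\|_p\le b_j(x)-c_j^\top y^0,\qquad j=1,\dots,m. \tag{12}$$

For $r=e$, this implies the joint chance constraint. For $r=1/(Cp)$, it admits every design that is feasible under any policy.

Replacing the moment norm in (12) by $|a_j(x)+H^\top c_j|$ gives SOC constraints. They imply the DR joint chance constraint over $\mathcal D$ for $r=1+p$. For $r=c/\sqrt{\log10m}$, they admit every design that is feasible under any policy for at least one distribution in $\mathcal D^{\rm ind}$.

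## V. Worst-Case Instances

Both examples have $T=1$ and a scalar design $x$, which is a reserve budget. Their constraints are homogeneous in $(x,\xi,y)$. A ratio of required budgets is therefore also a required shrinking factor.

### A. Known Distribution

**Theorem 5.1:** Let $m=2N+1$ and $e^{-N}\le\epsilon\le0.1$. There is an instance with independent Laplace uncertainties in which, at confidence $1-\epsilon$, affine policies need at least $c\log(m/\epsilon)$ times the optimal budget.

*Proof:* Impose $y_i\ge\pm\xi_i$ for $i\le N$ and $\sum_iy_i\le x$. Scale so that each $|\xi_i|$ is a unit exponential variable. The policy $y_i=|\xi_i|$ with $x=4N$ fails with probability at most $2^Ne^{-2N}\le\epsilon$.

A feasible affine policy serves both $\xi$ and $-\xi$ with probability at least $1-2\epsilon$. On that event, averaging gives $y_i^0\ge|\xi_i|$ for all $i$ and $\sum_iy_i^0\le x$. Hence $\sum_ie^{-y_i^0}\le-\log(1-2\epsilon)\le3\epsilon$. Jensen's inequality gives $x\ge N\log(N/(3\epsilon))$. ■

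### B. Known Mean and Covariance

**Theorem 5.2:** Let $d\ge2$, $N=5^d$, $m=N^2+1$, and $e^{-\sqrt{dN}}\le\epsilon\le0.1$. There is an instance in which, under the DR joint chance constraint over $\mathcal D$, affine policies need at least $c\sqrt{\log m}\,\log(m/\epsilon)$ times the optimal budget.

*Proof:* Split $\xi\in\mathbb R^{dN}$ into $N$ groups $\xi^{(b)}\in\mathbb R^d$. Choose unit vectors $v_1,\dots,v_N$ forming a $1/2$-net of the sphere in $\mathbb R^d$. Their convex hull contains the ball of radius $1/2$. Impose

$$\xi^{(b)}=\sum_iy_{bi}v_i,\qquad y_{bi}\ge0,\qquad\sum_{b,i}y_{bi}\le x.$$

An unrestricted policy needs at most $2\sum_b|\xi^{(b)}|\le2\sqrt N|\xi|$. Paouris' inequality [22] states that $\mathbb P(|\xi|>C\sqrt n)\le e^{-\sqrt n}$ throughout $\mathcal D$. Thus $x=CN\sqrt d$ suffices.

Now let $y_{bi}=y^0_{bi}+\ell_{bi}^\top\xi$ be DR feasible. Under the Gaussian distribution it serves both $\xi$ and $-\xi$ with positive probability. So the equations hold identically, $y^0\ge0$, and $\sum y_{bi}^0\le x$. Let $v_{bi}$ be $v_i$ placed in group $b$. Taking traces in the equations gives $\sum_i\ell_{bi}^\top v_{bi}=d$.

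At least $N/2$ groups have $\sum_iy^0_{bi}\le2x/N$. Put $r=2x/(Nd)$. In each such group, select $i$ with $\ell_{bi}^\top v_{bi}>0$ and $y^0_{bi}\le r\,\ell_{bi}^\top v_{bi}$. The selected vectors are orthonormal. Complete them to an orthonormal basis, and give $\xi$ independent unit-variance Laplace coordinates in that basis.

Condition on the absolute values of all coordinates, and suppose that a selected one exceeds $r$. With probability at least $1/4$, it is negative and the other coordinates make a nonpositive contribution to the corresponding $y_{bi}$. Then $y_{bi}<0$. Therefore

$$4\epsilon\ge1-\exp\left(-\tfrac N2e^{-\sqrt2r}\right).$$

Since $-\log(1-4\epsilon)\le6\epsilon$, we obtain $\sqrt2\,r\ge\log(N/(12\epsilon))$. Thus $x\ge cNd\log(m/\epsilon)$. The claim follows because $d$ has order $\log m$. ■

## VI. Conclusions and Future Work

Every centered log-concave distribution admits a projection onto linear functions whose $L_{p'}$ to $L_p$ norm has at most the Gaussian order $p$. For linear problems with fixed recourse and independent log-concave stages, this fixes the worst-case price of affine policies at order $\log(m/\epsilon)$, in the range of Theorem 5.1. Protecting against all log-concave distributions with the same two moments costs a further factor of order $\sqrt{\log m}$, in the range of Theorem 5.2.

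The price is measured by shrinking the uncertainty, and it is also a cost ratio for homogeneous problems. Our universal constants are large, so the results determine orders of growth and do not supply numerical reserve margins. Open directions include practical constants, dependent stages, conic models of AC power flow, and removal of the Gaussian term from Corollary 3.1.

## References

[1] B. Li, J. L. Mathieu, and R. Jiang, "Distributionally robust chance constrained optimal power flow assuming log-concave distributions," in *Power Systems Computation Conference*, 2018.

[2] D. Bienstock, M. Chertkov, and S. Harnett, "Chance-constrained optimal power flow: Risk-aware network control under uncertainty," *SIAM Review*, vol. 56, 2014.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Mathematical Programming*, vol. 99, 2004.

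[4] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Mathematical Programming*, vol. 134, 2012.

[5] O. El Housni and V. Goyal, "On the optimality of affine policies for budgeted uncertainty sets," arXiv:1807.00163.

[6] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[7] E. Nelson, "The free Markoff field," *Journal of Functional Analysis*, vol. 12, 1973.

[8] D. Cordero-Erausquelin and B. Klartag, "Moment measures," *Journal of Functional Analysis*, vol. 268, 2015.

[9] S. Brazitikos, "A quantitative reverse Hargé inequality and applications in convex geometry," arXiv:2612.43060.

[10] D. Cordero-Erausquelin, "Transport inequalities for log-concave measures, quantitative forms, and applications," *Canadian Journal of Mathematics*, vol. 69, 2017.

[11] P. Bizeul, B. Klartag, and J. Lehec, preprint on the dimension-free Poincaré inequality for log-concave measures, 2026. Used in the form stated in [9, Sec. 2], which gives further attribution.

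[12] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," arXiv:2412.15044.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[14] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *Journal of Functional Analysis*, vol. 163, 1999.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[16] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[17] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Mathematical Journal*, vol. 119, 2003.

[18] F. Barthe and B. Klartag, "Spectral gaps, symmetries and log-concave perturbations," *Bulletin of the Hellenic Mathematical Society*, vol. 64, 2020.

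[19] L. D. Brown, *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.

[20] R. Latała and J. O. Wojtaszczyk, "On the infimum convolution inequality," *Studia Mathematica*, vol. 189, 2008.

[21] S. Mendelson, E. Milman, and G. Paouris, "Generalized dual Sudakov minoration via dimension-reduction—a program," *Studia Mathematica*, vol. 244, 2019.

[22] G. Paouris, "Concentration of mass on convex bodies," *Geometric and Functional Analysis*, vol. 16, 2006.
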